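# Sharp thresholds for task selection in multi-task $\mathbb L_2$-Boosting with a random sign design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Boost-Boost algorithms of Champion, Cierco-Ayrolles, Gadat and Vignes fit $m$ sparse regressions from $n$ observations by choosing, at each iteration, first a task and then one of $p$ atoms. We determine how far their guarantees can be improved for a random sign design, Gaussian noise of variance $\sigma^2$ and bounded sparsity per task, when $m\to\infty$ and $\log(mn)\ll\log p\ll\sqrt{n\log m}$. Both algorithms have the support recovery threshold $2\sigma(\log m/n)^{1/4}$. Under optimal stopping, their worst-case squared prediction error, taken uniformly over tasks, is $(2\gamma+o(1))\sigma^2\sqrt{\log m/n}$, where $\gamma$ is the step length. We then let the task be chosen by any adaptive rule that sees the responses, the past iterations and a summary of the dictionary with $b$ bits per atom, the other steps being unchanged. We find the sharp recovery threshold for every $b$. No such rule improves on the residual norm, even in the constant, until $b$ exceeds $\frac14\sqrt{n/\log m}\,\log_2p$. Neither does any polynomial score of degree at most $\log p/\log(n+1)-1$.

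**Keywords** Boosting, multi-task regression, support recovery, lower bounds, high dimension.

## 1 Introduction

**Context of our work** Champion, Cierco-Ayrolles, Gadat and Vignes [CCGV14] extend $\mathbb L_2$-Boosting to several responses by separating two decisions. A score first selects the task that most needs improvement, and the dictionary is then searched for that task only. They propose two scores: the residual norm, and the sum of squared correlations with the atoms. Assuming equal noise variances, they prove consistency without a rate. They also prove support recovery when the active coefficients exceed $(\log n)^{-\kappa}$ for a small $\kappa$, and they leave the optimal condition on the coefficients open.

We study the cost of separating the two decisions. We work in the favourable model of Section 2.1: independent random sign covariates, Gaussian noise, bounded sparsity, $m\to\infty$ and $\log(mn)\ll\log p\ll\sqrt{n\log m}$. There we obtain the following recovery thresholds, with exact constants.

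| Choice of the task | Squared threshold divided by $\sigma^2$ |
|---|---|
| Either Boost-Boost score | $4\sqrt{\log m/n}$ |
| Best adaptive rule with $b=o(n)$ bits per atom | $\min\{4\sqrt{\log m/n},\ (\log_2p)/b\}$ |
| Best rule with the whole dictionary | $2\log p/n$ |

The fourth-root threshold has a simple cause. Even with equal variances, the realised noise energies of $m$ tasks spread over an interval of length $4\sigma^2\sqrt{\log m/n}$. Our main result is that a better score does not remove this obstruction unless it holds a large amount of information on the atoms. We also find the exact worst-case prediction error of the two original algorithms.

**Related works** Consistency of high-dimensional $\mathbb L_2$-Boosting is due to Bühlmann [Büh06]. The multivariate method of Lutz and Bühlmann [LB06] chooses the task and the atom jointly. For one task, Orthogonal Matching Pursuit recovers coefficients of order $\sigma\sqrt{\log p/n}$ under Tropp's exact recovery condition [Tro04, Zha09]. We know of no published lower bound for the Boost-Boost algorithms.

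Fluctuations of the noise energy are a known obstacle for a single task. Blanchard, Hoffmann and Reiß [BHR18] prove lower bounds for residual-based stopping of truncated SVD. Stankewitz [Sta24] proves an oracle inequality for orthogonal boosting whose remainder is the error in estimating this energy. The scale $n^{-1/4}$ also appears in signal detection [ITV10].

The term depending on $b$ is a low-signal form of the capacity–storage trade-off of identification systems [Tun09, VOS21]. Entries are compressed one at a time there, and our upper bound uses that idea. For jointly compressed data, space bounds are known for filters without false negatives [GPSS17] and for worst-case nearest neighbour search [IW18]. Our problem requires joint compression, vanishing correlations, error probabilities near $1/m$, and adaptivity across tasks.

Several tools in our lower bound are borrowed. These are the conditioning argument of [Mon08, RT12], a second moment restricted to small overlaps as in [BEH+22], and the differentiation of a constrained free energy along a Gaussian channel, in the spirit of [GSV05, EK18].

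**Organisation of the paper** Section 2 describes the model and gives the sharp results for the two Boost-Boost algorithms. Section 3 treats general choices of the task. The main text outlines the arguments, and complete proofs are in Appendices A and B.

## 2 Boost-Boost algorithms in the noisy framework

### 2.1 Model and algorithms

Functions are identified with their values at the $n$ design points. We write $\langle u,v\rangle=n^{-1}\sum_lu_lv_l$ and $\|u\|^2=\langle u,u\rangle$. We observe $D=(g_1,\dots,g_p)$ and
$$Y^i=f^i+\varepsilon^i,\qquad f^i=\sum_{j=1}^pa_{i,j}g_j,\qquad 1\le i\le m.$$
The matrix $A=(a_{i,j})$ is deterministic. An atom $g_j$ is *active* for task $i$ if $a_{i,j}\ne0$, and a task is *null* if it has no active atom.

**Hypothesis $\mathbf H_{\mathbf{mod}}$** The entries of $D$ are independent uniform signs. The noise entries are independent $\mathcal N(0,\sigma^2)$ variables, independent of $D$. Each row of $A$ has at most $S$ non-zero entries, where $S\ge1$ is fixed.

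**Hypothesis $\mathbf H_{\mathbf{dim}}$** As $n\to\infty$, we have $m\to\infty$, $\log(mn)=o(\log p)$ and $\log p=o(\sqrt{n\log m})$.

For example, one may take $\log p=n^{1-\xi}$ with $1/2\le\xi<1$, and any $m\to\infty$ that is at most polynomial in $n$. The dictionary is bounded, and orthonormal for the law of the covariates. So the lower bounds below do not come from collinearity or from unequal variances.

Set
$$\lambda=\sqrt{\frac{2\log p}{n}},\qquad\delta=\sqrt{\frac{\log m}{n}}.$$
Hypothesis $\mathbf H_{\mathbf{dim}}$ implies
$$\lambda^2\ll\delta\ll\lambda\ll1.\tag{1}$$

**Algorithm 1 (Boost-Boost with a general rule).** Fix $\gamma\in(0,1]$ and set $R_0^i=Y^i$. For $k=1,2,\dots$:

- **Step 1.** Choose a task $i_k$.
- **Step 2.** Choose $j_k$ maximising $|\langle R_{k-1}^{i_k},g_j\rangle|$.
- **Step 3.** Set $R_k^{i_k}=R_{k-1}^{i_k}-\gamma\langle R_{k-1}^{i_k},g_{j_k}\rangle g_{j_k}$, and keep the other residuals.

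The estimator of $f^i$ is $\hat G_k^i=Y^i-R_k^i$. A *score* $\Phi$ defines Step 1 by maximising $\Phi(R_{k-1}^i)$ over $i$. All ties are broken by the smallest index. Algorithm 4 of [CCGV14] uses one of
$$\Phi_{\rm res}(r)=\|r\|^2,\qquad\Phi_{\rm corr}(r)=\frac np\sum_{j=1}^p\langle r,g_j\rangle^2 .$$
The joint choice of task and atom corresponds to $\Phi_{\max}(r)=\max_j|\langle r,g_j\rangle|$.

The algorithm *recovers the support* if, for some $k\ge0$, the set $\{(i_l,j_l):l\le k\}$ equals the support of $A$. Failure therefore excludes every stopping rule. "With high probability" means with probability tending to one, uniformly over the matrices $A$ considered.

### 2.2 Support recovery

Let $a_0=2\sigma(\log m/n)^{1/4}$.

**Theorem 2.1 (Recovery threshold)** *Assume $\mathbf H_{\mathbf{mod}}$ and $\mathbf H_{\mathbf{dim}}$. Fix $\eta\in(0,1)$ and use either $\Phi_{\rm res}$ or $\Phi_{\rm corr}$.*

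*(i) If all non-zero coefficients have modulus at least $(1+\eta)a_0$, the support is recovered with high probability.*

*(ii) There is a matrix $A$ with at most one non-zero entry per row, equal to $(1-\eta)a_0$, for which recovery fails with high probability.*

In this model, with $m$ at most polynomial, the condition $(\log n)^{-\kappa}$ can thus be replaced by $n^{-\kappa}$ exactly when $\kappa<1/4$. Part (i) also covers $\Phi_{\rm corr}$ for superpolynomial $p$, whereas Theorem 3.3 of [CCGV14] assumes $p=O(n^{\xi/4})$.

**Remark 1** For $\Phi_{\rm res}$, the proof of (ii) applies to any $p$ and any fixed design with normalised columns, provided that $m\to\infty$ and $\log m=o(n)$.

### 2.3 Prediction error

The loss is not confined to exact recovery. Let $\mathcal R_k=\max_i\|f^i-\hat G_k^i\|^2$.

**Theorem 2.2 (Exact worst-case error)** *Assume $\mathbf H_{\mathbf{mod}}$ and $\mathbf H_{\mathbf{dim}}$. Fix $\eta>0$ and use either $\Phi_{\rm res}$ or $\Phi_{\rm corr}$.*

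*(i) Let $\hat k$ be the first iteration at which all scores are at most $\sigma^2(1-2(1-\gamma)\delta)$. With high probability, $\hat k<\infty$ and*
$$\mathcal R_{\hat k}\le(2\gamma+\eta)\,\sigma^2\sqrt{\log m/n}.$$

*(ii) There is a matrix $A$ with at most one non-zero entry per row such that, with high probability,*
$$\inf_{k\ge0}\mathcal R_k\ge(2\gamma-\eta)\,\sigma^2\sqrt{\log m/n}.$$

Part (i) needs no lower bound on the coefficients. The constant arises as follows. Lowering the squared residual norm of a null task by $\Delta$ creates an error of about $\gamma\Delta/(2-\gamma)$. Meanwhile, a signal of energy $4\sigma^2\delta-\Delta$ can remain unvisited in the task with the least noise. Balancing the two errors gives $2\gamma\sigma^2\delta$.

**Remark 2** Boosting each task separately until all its correlations are at most $2\sigma\lambda$ gives an error of at most $20S\sigma^2\log p/n$ with high probability (Section A.4). By (1), this is of strictly smaller order.

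## 3 The optimal choice of the task

### 3.1 Rules with limited knowledge of the dictionary

The purpose of Step 1 is to avoid comparing every task with every atom. We measure what it knows about the atoms.

**Definition** A *$b$-bit rule* has a summary $M=M(D)$ taking at most $2^{bp}$ values. It chooses $i_k$ as an arbitrary measurable function of
$$M,\qquad Y^1,\dots,Y^m,\qquad(i_l,j_l,g_{j_l})_{l<k}.$$

The summary may mix the atoms in any way, and there is no limit on computation. The rule knows all current and past residuals. It may also depend on the parameters of the problem, including the signal level.

The score $\Phi_{\rm res}$ has $b=0$. The score $\Phi_{\rm corr}$ only needs the integer matrix $DD^\top$, so it has $b=o(1)$. The score $\Phi_{\max}$ has $b=n$.

Define $\psi:[0,1]\to[0,\log2]$ by
$$\psi(x^2)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$
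Let $\varrho$ be its inverse, extended by $1$ on $[\log2,\infty)$. Then $\varrho$ is concave and non-decreasing, with $\varrho(0)=0$ and $\varrho'(0)=2$. Set
$$\rho_b=\varrho\Big(\frac{b\log2}n\Big),\qquad a_b^2=\sigma^2\min\left\{4\sqrt{\frac{\log m}n},\ \frac{2\log p}{n\rho_b}\right\},\tag{2}$$
where the second term is infinite if $b=0$.

**Theorem 3.1 (Sharp threshold for every $b$)** *Assume $\mathbf H_{\mathbf{mod}}$ and $\mathbf H_{\mathbf{dim}}$. Fix $\eta\in(0,1)$ and let $b=b_n\ge0$ be arbitrary.*

*(i) There is a $b$-bit rule that recovers the support with high probability whenever all non-zero coefficients have modulus at least $(1+\eta)a_b$.*

*(ii) For every $b$-bit rule, there is a matrix $A$ with at most one non-zero entry per row, equal to $(1-\eta)a_b$, for which the probability of recovery tends to zero. The convergence is uniform over rules.*

Since $\varrho(x)\le2x$, we have $a_b=a_0$ for all
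$$b\le b_*:=\frac14\sqrt{\frac n{\log m}}\,\log_2p.$$
In this whole range, the residual norm is optimal although it ignores the dictionary. For $b_*\le b=o(n)$, we have $a_b^2\sim\sigma^2(\log_2p)/b$. For $b=n$, we have $a_b=\sigma\lambda$.

The proof of (ii) has three parts. First, we reveal a small fraction of the atoms, which makes the tasks almost independent given the summary. Second, we change the noise level so that null and non-null responses have the same marginal law. This costs a factor of about $\exp(-na^4/(16\sigma^4))$ in probability and produces the first term in (2). Third, we show that the summary cannot reliably distinguish the modified responses below the second term in (2).

### 3.2 Polynomial scores

Both scores of [CCGV14] are quadratic, so it is natural to try higher degrees.

**Corollary 3.2** *Assume $\mathbf H_{\mathbf{mod}}$ and $\mathbf H_{\mathbf{dim}}$. Fix $\eta\in(0,1)$ and let $d=d_n\ge1$.*

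*(i) Suppose that $(n+1)^{d+1}\le p$. Let $\Phi$ be a polynomial of degree at most $d$ whose coefficients are arbitrary functions of $D$. Then the conclusion of Theorem 2.1(ii) holds for $\Phi$, for some matrix $A$ of the same form.*

*(ii) If $d$ is even, the score $\sum_j\langle r,g_j\rangle^d$ recovers the support with high probability whenever all non-zero coefficients have modulus at least $(1+\eta)\sigma p^{1/d}\lambda$.*

Suppose that $\log p=n^{1-\xi}$ with $1/2<\xi<1$. For $d\ge C\log p/\log n$ with $C>4/(2\xi-1)$, the level in (ii) is polynomially smaller than $a_0$. The degree needed to improve on the residual norm is then exactly of order $\log p/\log n$.

## 4 Concluding remarks

In the model considered, the guarantees of [CCGV14] improve to a fourth-root recovery threshold and a square-root prediction error, and no further. The recovery threshold comes from choosing a task before examining the atoms closely.

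Our lower bounds keep Steps 2 and 3 unchanged. They do not apply to a variant that may search the dictionary for a task and then decline to update it. The exact prediction error is proved only for the two original scores. We have not treated correlated designs, growing sparsity or the range $\log p\gtrsim\sqrt{n\log m}$, and we make no claim about the running time of the rule in Theorem 3.1(i).

## A Appendix: Analysis of the Boost-Boost algorithms

By scaling, we take $\sigma=1$ in both appendices, and $n$ is large. All $o(\cdot)$ and $O(\cdot)$ terms are deterministic and uniform in the task, the iteration and $A$.

Let $U$ be the uniform law on $\{\pm1\}^n$, and let $\mathrm{KL}$ denote relative entropy. If a law $\nu$ on the cube has mean $x$, subadditivity of entropy and convexity of $\psi$ give $\mathrm{KL}(\nu\|U)\ge\sum_l\psi(x_l^2)\ge n\psi(\|x\|^2)$. Hence
$$\|x\|^2\le\varrho\big(\mathrm{KL}(\nu\|U)/n\big).\tag{3}$$

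### A.1 Concentration inequalities

Let $\Pi_T$ be the orthogonal projection on the span of $(g_j)_{j\in T}$.

**Lemma A.1** *With high probability, the following hold for all $i$.*

- **(E1)** $|\langle g_j,g_{j'}\rangle|\le2\lambda$ for $j\ne j'$.
- **(E2)** $|\langle\varepsilon^i,g_j\rangle|\le\lambda_1$ for all $j$, where $\lambda\le\lambda_1=(1+o(1))\lambda$. Moreover, $|\langle\varepsilon^i,g_j\rangle|\le2\delta$ if $a_{i,j}\neq0$.
- **(E3)** $|\|\varepsilon^i\|^2-1|\le(2+o(1))\delta$.
- **(E4)** $|\Phi_{\rm corr}(r)-\|r\|^2|\le\|r\|^2/n$ for all $r\in\mathbb R^n$.
- **(E5)** $\|\Pi_T\varepsilon^i\|^2\le(1+o(1))|T|\lambda^2$ for all $T$.
- **(E6)** Some convex combination $h^i$ of atoms satisfies $\|h^i\|\le2\lambda$ and $\langle\varepsilon^i,h^i\rangle\ge(1-o(1))\lambda$.

**Proof** Hoeffding's inequality and the Gaussian tail bound, with union bounds, give (E1) and (E2).

By [LM00], $|\chi_d^2-d|\le2\sqrt{dx}+2x$ with probability at least $1-2e^{-x}$. Take $x=\log m+\log\log m$ for (E3). For (E5), condition on $D$, take $x=|T|\log(mnp)$, and sum over $i$ and $T$.

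Since $\mathbb E\|DD^\top/p-I\|_F^2\le n^2/p$, Markov's inequality gives (E4) with probability at least $1-n^4/p$.

For (E6), form $N=mn$ disjoint blocks of $\lfloor p/N\rfloor$ atoms. In each block, select the atom maximising $\langle\varepsilon^i,g_j\rangle$. Let $h^i$ be the average of the selected atoms.

Given $D$ satisfying (E1), the variables $\sqrt n\langle\varepsilon^i,g_j\rangle$ are standard Gaussian with correlations at most $2\lambda$. By the Sudakov–Fernique comparison with independent variables, each block maximum has mean at least $(1-o(1))\sqrt{2\log p}$. By Gaussian concentration [BLM13], it falls more than $2\sqrt{\log(mN)}=o(\sqrt{\log p})$ below its mean with probability at most $(mN)^{-2}$. A union bound gives the inequality for $\langle\varepsilon^i,h^i\rangle$.

Given $\varepsilon^i$ instead, the selected atoms are i.i.d., with density at most $p$ with respect to $U$. By (3), their mean $x^i$ satisfies $\|x^i\|\le\lambda$. Moreover, $\mathbb E\|h^i-x^i\|^2\le1/N$. Thus $\|h^i\|\le2\lambda$ for all $i$, except with probability at most $m/(N\lambda^2)\to0$. □

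In the rest of Appendix A, we work on this event.

### A.2 The path of one task

The successive residuals of a task do not depend on Step 1, which only decides how far each task has advanced along its own path. We drop the index $i$ and write a residual as $r=\varepsilon+e$, so that $e=f-\hat G$. A step whose correlation has modulus $c$ lowers $\|r\|^2$ by $\gamma(2-\gamma)c^2$.

Call a state *clean* if only active atoms have been selected. Then $e=\sum_j\theta_jg_j$, where the sum is over active atoms. Put $|\theta|=\max_j|\theta_j|$, with $|\theta|=0$ for a null task. By (E1) and (E2),
$$\begin{aligned}|\langle r,g_j\rangle-\theta_j|&\le2S\lambda|\theta|+2\delta&&\text{for active }j,\\|\langle r,g_j\rangle|&\le2S\lambda|\theta|+\lambda_1&&\text{for inactive }j.\end{aligned}\tag{4}$$
Also $2|\langle\varepsilon,e\rangle|\le4S\delta|\theta|\le\sqrt\delta\,|\theta|^2+4S^2\delta^{3/2}$. Therefore
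$$\|e\|^2=(1+o(1))\sum_j\theta_j^2,\qquad\|r\|^2=\|\varepsilon\|^2+(1+o(1))\|e\|^2+o(\delta).\tag{5}$$

Set $\bar\lambda=(\lambda_1+2\delta)/(1-4S\lambda)=(1+o(1))\lambda$. Call a clean state *saturated* if $|\theta|\le\bar\lambda$. At a clean unsaturated state, (4) shows that Step 2 selects an active atom, with correlation of modulus at least $\lambda$. Each path therefore stays clean up to its first saturated state, which it reaches after finitely many steps. At a saturated state,
$$\Phi_{\max}(r)\le(1+o(1))\lambda,\qquad\|e\|^2=O(\lambda^2),\qquad\|r\|^2=\|\varepsilon\|^2+O(\lambda^2).\tag{6}$$

**Lemma A.2** *Suppose that all non-zero coefficients have modulus at least $a>\bar\lambda$. If every clean state with $|\theta|\ge a$ has a larger score than every saturated state of every task, the support is recovered.*

**Proof** Suppose that all tasks are clean and that some active pair has not been selected. The corresponding task has $|\theta|\ge a$. The chosen task is therefore unsaturated, so Step 2 selects an active atom and all tasks remain clean. Only finitely many such steps are possible. □

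We next describe the path after saturation. Let $r_0$ be the first saturated state and let $r_k=\varepsilon+e_k$ be the state $k$ steps later. Put
$$c_k=\Phi_{\max}(r_{k-1}),\qquad\Delta_k=\|r_0\|^2-\|r_k\|^2=\gamma(2-\gamma)\sum_{l\le k}c_l^2 .$$

**Lemma A.3** *If $\Delta_k\le\delta^{1/3}$, then:*

*(i) $\|e_k\|^2\le\big(\frac\gamma{2-\gamma}+o(1)\big)\Delta_k+O(\lambda^2)$;*

*(ii) $(1-o(1))\lambda\le c_{k+1}\le O(\lambda+\Delta_k)$;*

*(iii) for a null task, $\|e_k\|^2\ge\big(\frac\gamma{2-\gamma}-o(1)\big)\Delta_k$.*

**Proof** Let $\underline\lambda=(1-o(1))\lambda$ be the lower bound in (E6) minus $4\lambda\delta^{1/6}$. Assume inductively that $c_l\ge\underline\lambda$ for $1\le l\le k$. Then
$$\gamma\sum_{l\le k}c_l\le\frac{\Delta_k}{(2-\gamma)\underline\lambda}.\tag{7}$$
By (6) and (E2),
$$\|e_k\|^2=-2\langle\varepsilon,e_k\rangle-\Delta_k+O(\lambda^2)\le2\lambda_1\Big(S\bar\lambda+\gamma\sum_{l\le k}c_l\Big)-\Delta_k+O(\lambda^2).$$
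With (7), this gives (i). In particular, $\|e_k\|\le2\delta^{1/6}$. Hence
$$c_{k+1}\ge\langle r_k,h\rangle\ge\langle\varepsilon,h\rangle-2\lambda\|e_k\|\ge\underline\lambda,$$
which closes the induction.

By (E1), $c_{l+1}\le c_l+2\lambda\gamma c_l$. Summing, and using (6) and (7), completes (ii).

For a null task and $k\ge1$, the error $e_k$ lies in the span of at most $k$ atoms, and $k\le\Delta_k/(\gamma(2-\gamma)\underline\lambda^2)$. By (E5),
$$\Delta_k+\|e_k\|^2=-2\langle\varepsilon,e_k\rangle\le(2+o(1))\|e_k\|\sqrt{\frac{\Delta_k}{\gamma(2-\gamma)}}.$$
The smaller root of $1+x^2=2x/\sqrt{\gamma(2-\gamma)}$ is $\sqrt{\gamma/(2-\gamma)}$. Taking $x=\|e_k\|/\sqrt{\Delta_k}$ proves (iii). □

### A.3 Proofs of the recovery results

**Theorem 2.1(i).** Let $a=(1+\eta)a_0$, so that $a^2=4(1+\eta)^2\delta$ and $a>\bar\lambda$. By (1), (5), (6) and (E3), saturated states satisfy $\|r\|^2\le1+(2+o(1))\delta$. Clean states with $|\theta|\ge a$ satisfy
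$$\|r\|^2\ge1+\big(4(1+\eta)^2-2-o(1)\big)\delta.$$
By (E4), the same bounds hold for $\Phi_{\rm corr}$. Lemma A.2 applies. □

**Theorem 2.1(ii).** Take $f^i=ag_1$ for $i\le m/2$, and $f^i=0$ otherwise. For fixed $x>0$, Cramér's moderate deviation theorem [Pet75] gives
$$\mathbb P\big(\pm(\|\varepsilon^i\|^2-1)\ge2x\delta\big)=m^{-x^2+o(1)}.$$
The tasks have independent noises, and $|\langle\varepsilon^i,g_1\rangle|\le2\delta$ for $i\le m/2$. So, for $a\to0$, with high probability there are $i_1\le m/2<i_0$ such that
$$\|Y^{i_1}\|^2\le1-(2-o(1))\delta+a^2,\qquad\|Y^{i_0}\|^2\ge1+(2-o(1))\delta.\tag{8}$$
If $a=(1-\eta)a_0$, the null task $i_0$ has the larger initial score, for either rule. Task $i_1$ cannot be visited before $i_0$, so recovery fails. □

**Theorem 3.1(i).** If $a_b=a_0$, use $\Phi_{\rm res}$. Otherwise $a_b=\lambda/\sqrt{\rho_b}$, with $\sqrt{\rho_b}\gg\lambda$ and $b\ge b_*\gg\log n$.

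We first construct a map $g\mapsto\hat g$ on the cube, with at most $2^b$ values, such that
$$\langle g,\hat g\rangle\ge(1-o(1))\sqrt{\rho_b}.\tag{9}$$
For $b\ge n$, take the identity. For $b<n$, let $t$ be the largest number of the form $1-2k/n$, with $k$ an integer, such that
$$t\le\sqrt{\varrho\big((b\log2-3\log n)/n\big)}.$$
Then $t=(1-o(1))\sqrt{\rho_b}$. Each set $\{g':\langle g,g'\rangle\ge t\}$ has $U$-measure at least $e^{-n\psi(t^2)}/(n+1)$. Draw $\lceil n(n+1)e^{n\psi(t^2)}\rceil\le2^b$ independent uniform points. They meet all these sets except with probability at most $2^ne^{-n}<1$. This gives (9).

Store $(\hat g_j)_{j\le p}$, and use the score $\Phi(r)=\max_j|\langle r,\hat g_j\rangle|$. The vector $\hat g_j$ is independent of the noise and of the other atoms. With high probability, (E2) therefore holds for the $\hat g_j$, and $|\langle g_{j'},\hat g_j\rangle|\le2\lambda$ for $j'\neq j$.

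Saturated states then have score at most $(1+o(1))\lambda$. A clean state with $|\theta|\ge a=(1+\eta)a_b$ has score at least
$$\big((1-o(1))\sqrt{\rho_b}-2S\lambda\big)a-2\delta=(1+\eta-o(1))\lambda.$$
Since $a\ge(1+\eta)\lambda>\bar\lambda$, Lemma A.2 applies. □

**Corollary 3.2(ii).** The $d$-th root of the score lies between $\Phi_{\max}$ and $p^{1/d}\Phi_{\max}$. Apply (4), (6) and Lemma A.2. □

### A.4 Proof of the prediction result

**Theorem 2.2(i).** Before stopping, the chosen task satisfies $\|r\|^2\ge1-2(1-\gamma)\delta-O(1/n)$. If it is at or beyond its first saturated state, (E3) and (6) give
$$\Delta\le(4-2\gamma+o(1))\delta.\tag{10}$$
By Lemma A.3(ii), the next step has correlation of order $\lambda$. It increases $\Delta$ by $O(\lambda^2)=o(\delta)$, so (10) also holds after that step. Every step lowers the total squared residual norm by at least a constant times $\lambda^2$. Hence $\hat k<\infty$.

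At time $\hat k$, a task beyond its first saturated state has error at most $(2\gamma+o(1))\delta$, by (10) and Lemma A.3(i). Every other task is clean and satisfies $\|r\|^2\le1-2(1-\gamma)\delta+O(1/n)$. By (5) and (E3), its error is also at most $(2\gamma+o(1))\delta$. □

**Theorem 2.2(ii).** Use the matrix in (8) with $a^2=2\gamma\delta$. Until task $i_1$ is visited, its error equals $2\gamma\delta$.

When it is first visited, its score is at least the current score of $i_0$. By (8) and (E4), task $i_0$ has $\Delta\ge(4-2\gamma-o(1))\delta$ at that time, and hence at all later times. If $\Delta\le\delta^{1/3}$, Lemma A.3(iii) bounds its error below by $(2\gamma-o(1))\delta$. Otherwise $\Delta\le2\|\varepsilon\|\|e\|\le3\|e\|$ gives $\|e\|^2\ge\delta^{2/3}/9\gg\delta$. □

**Remark 2.** By (6), each separate run stops no later than its first saturated state, so it stops at a clean state. There (4) gives $|\theta|\le3\lambda$, and (5) gives $\|e\|^2\le10S\lambda^2$. □

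## B Appendix: Lower bound for general rules

Fix $\eta\in(0,1)$ and set
$$a=(1-\eta)a_b,\qquad\tau^2=1-a^2/2,\qquad s=a^2/\tau^2.$$
Then
$$na^4\le16(1-\eta)^4\log m,\qquad a^2\rho_b\le(1-\eta)^2\lambda^2,\qquad s\le4\delta.\tag{11}$$

Let $Z\sim P_0=\mathcal N(0,I_n)$, and let $g\sim\nu$ be an independent point of the cube. Write $P_\nu$ for the law of $ag+Z$, and $\tilde P_\nu$ for the law of $ag+\tau Z$.

### B.1 A testing lemma

In this subsection we divide the observation by $\tau$, so that $\tilde P_\nu$ becomes the law of $\sqrt s\,g+Z$. For a fixed $g$, its density with respect to $\tilde P_U$ is
$$\ell_g(y)=\prod_l\big(1+g_l\tanh(\sqrt s\,y_l)\big).$$
Put $\kappa=\int\tanh^2(\sqrt s\,y_1)\,d\tilde P_U\le s(1+s)\le2s$. Then
$$K(g,g'):=\int\ell_g\ell_{g'}\,d\tilde P_U=\prod_l(1+\kappa g_lg'_l)\le e^{\kappa n\langle g,g'\rangle},\qquad\int K\,dU^{\otimes2}=1.\tag{12}$$

Set $\zeta=2m^2n/\lfloor p/n\rfloor=p^{-1+o(1)}$. Call a law $\nu$ *good* if it satisfies:

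- **(G1)** $\frac{ns}2\varrho(\mathrm{KL}(\nu\|U)/n)\le(1-\eta)\log p$;
- **(G2)** $\nu^{\otimes2}(\langle g,g'\rangle>\lambda)\le4\zeta\log m$;
- **(G3)** $\int K(g,g')\mathbf 1\{\langle g,g'\rangle\le\lambda\}\,d\nu^{\otimes2}\le\log m$.

**Lemma B.1** *For every good $\nu$ and every Borel set $E$,*
$$\max\{\tilde P_U(E),\tilde P_\nu(E^c)\}\ge\frac{\eta^2}{32\log m}.$$

**Proof** Let $g\sim\nu$ and $Y_x=\sqrt x\,g+Z$ for $0\le x\le s$. Let $\nu_x$ be the conditional law of $g$ given $Y_x$. Define
$$N_x=\nu_x\{g':\langle g,g'\rangle>\lambda\},\qquad\Psi(x)=\mathbb E\log(N_x+1/p).$$
Jensen's inequality and (G2) give $\Psi(0)\le-(1-o(1))\log p$.

*Step 1: the derivative of $\Psi$.* For a positive function $\phi(g,g')$, put
$$F_\phi(x)=\mathbb E\log\sum_{g'}\nu(g')\phi(g,g')\exp\big(nx\langle g,g'\rangle+n\sqrt x\langle Z,g'\rangle\big).$$
Let $v_\phi$ be the mean of the law proportional to $\phi(g,\cdot)\nu_x$. Gaussian integration by parts gives $\mathbb E\langle Z,v_\phi\rangle=\sqrt x\,\mathbb E(1-\|v_\phi\|^2)$. Thus, for $x>0$,
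$$F_\phi'(x)=\frac n2+n\,\mathbb E\Big[\langle g,v_\phi\rangle-\frac12\|v_\phi\|^2\Big].$$
For $\phi=1$, we have $v_1=\mathbb E[g|Y_x]$, and the expectation equals $\frac12\mathbb E\|v_1\|^2\ge0$.

From now on, take $\phi=\mathbf 1\{\langle g,g'\rangle>\lambda\}+1/p$. Then $\Psi=F_\phi-F_1$, so
$$\Psi'(x)\le n\,\mathbb E\Big[\langle g,v_\phi\rangle-\frac12\|v_\phi\|^2\Big].\tag{13}$$

*Step 2: an information bound.* Given $(g,Y_x)$, draw $J=\lceil\sqrt{n/\log p}\rceil$ independent points from the law proportional to $\phi(g,\cdot)\nu_x$. Let $V$ be this sample and $\bar v$ its average.

The sampling law has density at most $p+1$ with respect to $\nu_x$, which depends on $Y_x$ only. The mutual information therefore satisfies
$$I(g;V)\le I(g;Y_x)+I(g;V|Y_x)\le\frac{nx}2+J\log(p+1).$$
Given $(g,Y_x)$, the average $\bar v$ has mean $v_\phi$, and its mean squared distance from $v_\phi$ is at most $1/J$. Hence
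$$\mathbb E\Big[\langle g,v_\phi\rangle-\frac12\|v_\phi\|^2\Big]\le\mathbb E\Big[\langle g,\bar v\rangle-\frac12\|\bar v\|^2\Big]+\frac1{2J}\le\frac12\mathbb E\big\|\mathbb E[g|V]\big\|^2+\frac1{2J}.$$
Apply (3) conditionally on $V$. By concavity of $\varrho$,
$$\mathbb E\big\|\mathbb E[g|V]\big\|^2\le\varrho\Big(\frac{\mathrm{KL}(\nu\|U)+I(g;V)}n\Big)\le\varrho\Big(\frac{\mathrm{KL}(\nu\|U)}n\Big)+\frac{2I(g;V)}n.$$
Substituting in (13) gives
$$\Psi'(x)\le\frac n2\varrho\Big(\frac{\mathrm{KL}(\nu\|U)}n\Big)+\frac{nx}2+O\big(\sqrt{n\log p}\big).$$
By (11), both $ns^2$ and $s\sqrt{n\log p}$ are $o(\log p)$. Integrating over $[0,s]$ and using (G1), we obtain
$$\Psi(s)\le-(\eta-o(1))\log p.$$

*Step 3: the likelihood ratio.* We also have $\Psi(s)\ge-\log2-\mathbb P(N_s<1/2)\log p$. It follows that $\mathbb P(N_s<1/2)\ge3\eta/4$.

Let $L=d\tilde P_\nu/d\tilde P_U=\sum_{g'}\nu(g')\ell_{g'}$. By Bayes' formula,
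$$(1-N_s)L(Y_s)=\sum_{g':\langle g,g'\rangle\le\lambda}\nu(g')\ell_{g'}(Y_s).$$
Its expectation is at most $\log m$, by (12) and (G3). By Markov's inequality, it exceeds $4\log m/\eta$ with probability at most $\eta/4$. Thus $L(Y_s)\le8\log m/\eta$ with probability at least $\eta/2$. Consequently,
$$\frac\eta2\le\tilde P_\nu(E^c)+\frac{8\log m}\eta\tilde P_U(E),$$
which proves the lemma. □

### B.2 Change of noise level

**Lemma B.2** *For every good $\nu$, we have $\int\min(dP_0,dP_\nu)\ge m^{-1+\eta}$.*

**Proof** Put $\alpha=1/(1-\eta)$, and write $D_\alpha(Q\|P)=(\alpha-1)^{-1}\log\int(dQ/dP)^\alpha dP$ for the Rényi divergence. Hölder's inequality gives
$$P(E)\ge Q(E)^{1/\eta}e^{-D_\alpha(Q\|P)}.\tag{14}$$

With respect to $\mathcal N(0,1)$, one coordinate of $\tau Z$ and one coordinate of $\tilde P_U$ have respective densities
$$q_-(y)=\tau^{-1}e^{-(\tau^{-2}-1)y^2/2},\qquad q_+(y)=q_-(y)\,e^{-a^2/(2\tau^2)}\cosh(ay/\tau^2).$$
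Taylor expansion gives $q_\pm=1\pm\frac{a^2}4(y^2-1)+O(a^4)$ in every $L^t(\mathcal N(0,1))$ with $t<\infty$. Both densities integrate to one, so
$$\int q_\pm^\alpha\,d\mathcal N(0,1)=1+\frac{\alpha(\alpha-1)}{16}a^4+o(a^4).$$

Rényi divergence is additive over coordinates, and it does not increase when the same independent vector $ag$ is added under both laws. Hence $D_\alpha(\tilde P_U\|P_0)$ and $D_\alpha(\tilde P_\nu\|P_\nu)$ are both at most
$$(1+o(1))\frac{\alpha na^4}{16}\le\big((1-\eta)^3+o(1)\big)\log m.$$
Lemma B.1 and (14) now give, for every $E$,
$$P_0(E)+P_\nu(E^c)\ge\Big(\frac{\eta^2}{32\log m}\Big)^{1/\eta}m^{-(1-\eta)^3-o(1)}\ge m^{-1+\eta}.$$
Take the infimum over $E$. □

### B.3 Proof of Theorem 3.1(ii)

Fix a $b$-bit rule with summary $M$. We draw $A$ at random, independently of $D$ and the noise, and show that the average probability of recovery tends to zero. Some deterministic $A$ then does no better than this average.

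*Step 1: making the tasks independent.* Let $\pi$ be an independent uniform permutation of $\{1,\dots,p\}$, and put $z_l=(\pi(l),g_{\pi(l)})$. Given $M$, the $z_l$ are exchangeable. The entropies
$$H_l=H(z_{l+1}\mid M,z_1,\dots,z_l)$$
are therefore non-increasing, and they lie in $[0,2n]$.

Since $\sum_{0\le q<\lfloor p/n\rfloor}(H_q-H_{q+m})\le2mn$, some deterministic $q<p/n$ satisfies $m(H_q-H_{q+m})\le\zeta$. Fix this $q$ and set $W=(M,z_1,\dots,z_q)$. Let $\mu_W$ be the law of $z_{q+1}$ given $W$, and let $\nu_W$ be its marginal on the cube. The chain rule gives
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(z_{q+1},\dots,z_{q+m}\mid W)\,\big\|\,\mu_W^{\otimes m}\big)=\sum_{l=0}^{m-1}(H_q-H_{q+l})\le\zeta.\tag{15}$$

Let $B_1,\dots,B_m$ be independent Bernoulli variables with parameter $1/2$, independent of everything else. Define $A$ by
$$f^i=aB_i\,g_{\pi(q+i)}.$$

*Step 2: $\nu_W$ is good with high probability.* Write $T=(z_1,\dots,z_q)$. Given $T$, the vectors $(g_{\pi(l)})_{l>q}$ are independent and uniform.

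Except with probability $1/p$, the realised value of $M$ has conditional probability at least $2^{-bp}/p$ given $T$. In that case, the joint density of these vectors given $W$, with respect to $U^{\otimes(p-q)}$, is at most $p2^{bp}$. All their conditional marginals equal $\nu_W$. Subadditivity of entropy gives
$$\mathrm{KL}(\nu_W\|U)\le\frac{bp\log2+\log p}{p-q}\le(1+2/n)\,b\log2+1.$$
Hence $\varrho(\mathrm{KL}(\nu_W\|U)/n)\le(1+2/n)\rho_b+2/n$. Since $s=(1+o(1))a^2$, condition (G1) follows from (11).

Unconditionally, $(g_{\pi(q+1)},g_{\pi(q+2)})$ has law $U^{\otimes2}$. By (15) and data processing,
$$\mathrm{KL}\big(U^{\otimes2}\,\|\,\mathbb E\nu_W^{\otimes2}\big)\le\zeta.$$
For probability mass functions $P$ and $Q$, we have $Q\le2P+2(\sqrt P-\sqrt Q)^2$ pointwise, and $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$. Thus every $F\ge0$ satisfies
$$\mathbb E\int F\,d\nu_W^{\otimes2}\le2\int F\,dU^{\otimes2}+2\zeta\max F.\tag{16}$$

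For $F=\mathbf 1\{\langle g,g'\rangle>\lambda\}$, Hoeffding's inequality bounds (16) by $2/p+2\zeta\le4\zeta$. For $F=K\mathbf 1\{\langle g,g'\rangle\le\lambda\}$, equations (11) and (12) give $\max F\le e^{2sn\lambda}=p^{o(1)}$, so (16) is at most $3$. By Markov's inequality, $\nu_W$ is good with probability at least $1-1/p-4/\log m$.

*Step 3: removing adaptivity.* Consider an auxiliary run of the same rule, in which each visit to task $i$ receives the answer $z_{q+i}$ in place of the output of Step 2. The rule is extended arbitrarily to histories on which it was undefined. Let $\mathcal E$ be the event that, at some iteration, the set of tasks visited by this run is exactly $\{i:B_i=1\}$.

If the true run recovers the support, the two runs agree up to the time of recovery. Recovery therefore implies $\mathcal E$.

The event $\mathcal E$ depends only on $W$, $z_{q+1},\dots,z_{q+m}$, the $B_i$ and the noise. By (15) and Pinsker's inequality, we change its probability by at most $\sqrt\zeta$ if we take the $z_{q+i}$ to be i.i.d. with law $\mu_W$ given $W$. We do so. Given $W$, the pairs $(B_i,Y^i)$ are now i.i.d., and $Y^i$ has law $P_0$ if $B_i=0$ and law $P_{\nu_W}$ if $B_i=1$.

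The event $\mathcal E$ does not depend on the answers assigned to null tasks, since a visit to a null task ends any chance of its occurring later. For each null task, we may therefore redraw the answer independently from the law of $z_{q+i}$ given $(W,Y^i,B_i=1)$.

After this change, the answers are independent of $(B_i)_{i\le m}$ given $W$ and the responses. Under the same conditioning, the $B_i$ are independent, with parameters $w_i=\mathbb P(B_i=1\mid W,Y^i)$.

Once $W$, the responses and the answers are fixed, the visited sets form a chain with at most $m+1$ members. Each member equals $\{i:B_i=1\}$ with probability at most $\prod_i\max(w_i,1-w_i)$. Averaging over the responses gives
$$\mathbb P(\mathcal E\mid W)\le(m+1)\Big(1-\frac12\int\min(dP_0,dP_{\nu_W})\Big)^m.$$
When $\nu_W$ is good, Lemma B.2 bounds this by $(m+1)e^{-m^\eta/2}$. The average probability of recovery is thus at most
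$$\sqrt\zeta+\frac1p+\frac4{\log m}+(m+1)e^{-m^\eta/2}.$$
This tends to zero and does not depend on the rule. □

### B.4 Proof of Corollary 3.2(i)

Take $a=(1-\eta)a_0$, $\mu=(P_0+P_U)/2$ and $V=\binom{n+d}d\le(n+1)^d$. As $\Phi$ ranges over polynomials of degree at most $d$, the sets
$$C_\Phi=\{(y,y'):\Phi(y)\ge\Phi(y')\}$$
are the non-negativity sets of a vector space of functions of dimension at most $V$. They form a class of VC dimension at most $V$.

By Haussler's theorem [Hau95], a subfamily of such a class that is $\beta$-separated in $L^1(\mu^{\otimes2})$ has at most $e(V+1)(2e/\beta)^V$ members. Fix a maximal such subfamily with $\beta=4^{-n-1}m^{-3}$. Its members can be indexed with $O(Vn)=O(p)$ bits.

Given $D$, store a member $C_{\Phi'}$ within distance $\beta$ of $C_\Phi$. Consider the rule that first visits each task once, in decreasing order of $\Phi'(Y^i)$, with ties broken by index. It is a $b$-bit rule with $b=O(1)\le b_*$. By Theorem 3.1(ii), it fails with high probability for some $A$ with at most one non-zero entry per row, equal to $a$.

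For this $A$, the responses are independent given $D$, and each has density at most $2^{n+1}$ with respect to $\mu$. So $\Phi$ and $\Phi'$ order the responses in the same way, except with probability at most $m^24^{n+1}\beta=1/m$.

An unvisited task keeps its initial score. The rule defined by $\Phi$ therefore makes its first visits in this order. If it recovers the support, then all non-null tasks come first, and the first visit to each of them selects its only active atom. When the two orders agree, the $b$-bit rule then recovers the support too. Hence the probability of recovery for $\Phi$ tends to zero. □
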